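# On the Packet Loss Region of an $N$-class Aloha Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of achievable packet loss probabilities is determined for a high-mobility, interference-limited $N$-class Poisson Aloha network with finite buffers, Bernoulli arrivals, Rayleigh fading and Rayleigh link distances. Sources start empty and may use any causal power control, with no peak constraint, but they do not observe the current geometry or fading. Optimal powers are generated by the iteration $z\mapsto z^2+c$. Inside the stability region, the least loss decays doubly exponentially in the buffer size, at a rate given by the Green function of the Mandelbrot set. For fixed arrival rates, load $\rho$ close to 1 and a loss target $\ell\le(1-\rho)^2$, the least common buffer size is found up to an additive constant, and the least common deadline up to a lower-order term. Each is an explicit multiple of $(1-\rho)^{-1/2}$ plus $\log_2\ln(1/\ell)$.

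## I. Introduction

Wireless systems increasingly carry traffic for which a small mean delay is not enough. Industrial control and vehicular applications specify a deadline, together with a very small fraction of packets that may miss it, and simple sensors can store only a few packets. When such applications share a channel, a terminal can protect its packets by raising its power, but only at the expense of the other terminals.

Stamatiou and Haenggi [2] analyzed the coupled queues of a high-mobility Poisson network with one or two classes. Dester, Cardieri and Brito [1] showed that Rayleigh link distances make the $N$-class model explicitly solvable. With infinite buffers and one constant power per class, they found that stabilizing powers exist if and only if

$$\rho\triangleq\sum_{n=1}^N\rho_n<1,\qquad \rho_n\triangleq\phi_n\lambda_n\frac{a_n}{1-a_n}.\tag{1}$$

Here $\lambda_n$ is the density of class $n$, $a_n$ is its arrival rate and $\phi_n$ is a link constant. They also proved a conservation law, which treats the channel as a unit resource and converts the spare part $1-\rho$ into mean delays.

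In this work we ask how much *reliability* the spare part can buy when the power may depend on the entire history of the source. We obtain three results.

First, we find the exact region of loss probabilities for arbitrary finite buffers (Theorem 1). Let $z_0=0$ and $z_{q+1}=z_q^2+c$, and let $\alpha$ be the path loss exponent. It is optimal for a source holding $q$ packets to use a power proportional to $z_q^{\alpha/2}$. A class chooses $c$ from its own arrival rate, buffer size and target, without knowing anything about the other classes.

Second, for $\rho<1$ the least loss with buffer size $B$ has the form $\exp(-(\gamma+o(1))2^B)$, and we find the region of exponents $\gamma$ (Theorem 2). The boundary of (1) corresponds to the cusp $c=1/4$ of the Mandelbrot set.

Third, we determine the buffers and deadlines needed for small loss targets near that boundary (Theorem 3 and Corollary 1). With constant power, the required buffer grows like the *product* of $(1-\rho)^{-1}$ and $\ln(1/\ell)$. With optimal powers, it is the *sum* of a $(1-\rho)^{-1/2}$ term and $\log_2\ln(1/\ell)$.

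Finite buffers have been analyzed in stochastic geometry models without optimizing over queue-aware powers [3], and queue-aware power control of interfering links has been treated by approximation [4]. The closest exact results concern a single link. Following George and Harrison [5], Ata [6] solved the problem of minimum energy under a drop constraint for a Markovian queue, and Ata, Harrison and Shepp [7] solved its Brownian version. Our Proposition 1 uses their method of pricing losses and verifying a Bellman equation. In [7] a deadline is replaced by a buffer as an approximation, whereas here we bound the deadline problem itself.

Other ingredients are also known. The square-root order for a single link is due to Tse [8] and to Berry and Gallager [9]. For an isolated packet, power control makes the diversity order grow geometrically with the number of retransmissions [10]; see also [11]. Poisson interference depends on random powers only through one moment [12], [13]. The appearance of $\pi$ in the escape time near $c=1/4$ was observed by Boll and proved by Klebanoff [14]. To our knowledge, the loss region of the interacting network, its connection with quadratic iteration, and the laws that hold jointly in load and reliability are new.

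Section II gives the model. Section III solves the problem of one class with a given share of the channel, and Section IV proves the network results. Section V applies them to dimensioning, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\alpha>2$, $\delta=2/\alpha$ | path loss parameters |
| $\lambda_n$, $a_n\in(0,1)$ | density and arrival rate of class $n$ |
| $\theta_n$, $\overline R_n$ | SIR threshold and mean link distance |
| $\phi_n$ | $4\Gamma(1+\delta)\Gamma(1-\delta)\overline R_n^2\theta_n^\delta$ |
| $P_n(t)$, $X_n(t)$ | transmit power and odds of success |
| $B_n$, $d_n$ | buffer size and deadline (positive integers) |
| $\ell_n$ | loss target |

The physical model is that of [1]. In every slot the sources of class $n$ form a Poisson point process (PPP) of density $\lambda_n$ in the plane. Positions, Rayleigh link distances and Rayleigh fading are drawn afresh in each slot. Noise is neglected, and a transmission succeeds when its signal-to-interference ratio (SIR) exceeds $\theta_n$.

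All queues are empty at $t=0$. In each slot, a source first chooses a power $P_n(t)\ge0$ and one of its packets, if it has any. Zero power means silence. Next, a packet arrives with probability $a_n$. Finally, the source may discard packets. Thus

$$Q_n(t+1)=Q_n(t)-S_n(t)+A_n(t)-L_n(t),$$

where $S_n$ indicates a delivery, $A_n$ indicates an arrival and $L_n$ counts discarded packets. The *loss probability* is

$$\limsup_{T\to\infty}\frac1{a_nT}\sum_{t<T}\mathbb E L_n(t).$$

We consider two constraints, one at a time. A *buffer size* $B_n$ requires $Q_n(t)\le B_n$. A *deadline* $d_n$ requires that each packet be delivered or discarded within the $d_n$ slots that follow its arrival. A packet that arrived in slot $t-k$ has *age* $k$ in slot $t$.

A *policy* assigns a decision rule to each class. The rule may use the time, the source's own history and private randomness. It may also use a random element $U$ that is common to all sources and independent of traffic, geometry and fading. It may not use the current positions, link distances or fading. Random access, backoff, admission control and coordinated time sharing are therefore all allowed. Targets $(\ell_n)$ are *feasible* if some policy gives every class $n$ a loss probability of at most $\ell_n$.

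As in [1], [2], high mobility means that the state of the interferers is sampled independently in each slot. Precisely, given $U$ and the history of a typical source, the other sources form independent PPPs. Their powers are independent marks, distributed in class $k$ as $P_k(t)$ given $U$. This defines the law of the network recursively in $t$.

**Lemma 1.** *Let $I(t)=\sum_k\lambda_k\mathbb E[P_k(t)^\delta\mid U]$. Put $X_n(t)=P_n(t)^\delta/(\phi_nI(t))$ if $0<I(t)<\infty$, and $X_n(t)=0$ otherwise. Given $U$, its history and its power, a non-empty source of class $n$ succeeds with probability $X_n(t)/(1+X_n(t))$. Under every policy,*

$$\sum_n\phi_n\lambda_n\,\mathbb E X_n(t)\le1\quad\text{for all }t.\tag{2}$$

*Proof.* Given $U$, the interference has Laplace transform $\exp(-\pi\Gamma(1+\delta)\Gamma(1-\delta)I(t)s^\delta)$ [12]. Under Rayleigh fading, the success probability at distance $R$ and power $P>0$ is this transform at $s=\theta_nR^\alpha/P$. Since $\pi R^2$ is exponential with mean $4\overline R_n^2$, averaging gives $(1+\phi_nI(t)/P^\delta)^{-1}$. If $I(t)=\infty$ this is zero, and if $I(t)=0$ the source is almost surely silent. Finally, $\sum_n\phi_n\lambda_n\mathbb E[X_n(t)\mid U]$ is either 1 or 0. ∎

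## III. Single User Class Analysis

In this section we omit the class index. A *controlled queue* is a single queue, evolving as above, whose odds of success $X(t)\ge0$ are chosen causally. By Lemma 1, the typical queue of each class is a controlled queue, and its mean odds measure its use of the channel.

We write $\langle Y\rangle=\lim_jT_j^{-1}\sum_{t<T_j}\mathbb EY(t)$. The sequence $T_j\to\infty$ is chosen so that the finitely many averages in a given argument all converge in $[0,\infty]$.

### A. The Cost of a Loss Target

For $c>0$, define

$$z_0=0,\qquad z_{q+1}=z_q^2+c,\qquad x_q=\frac{2a}{1-a}z_q,\qquad g=a+\frac{4a^2}{1-a}c.\tag{3}$$

By induction, $z_q$ increases with $q$, and it is a polynomial in $c$ with non-negative coefficients and no constant term. For $B\ge1$ and $\ell\in(0,1)$, let

$$\psi(a,B,\ell)\triangleq\max_{c>0}\left\{(1-\ell)\,g(c)-\ell\,x_B(c)^2\right\}.\tag{4}$$

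The expression in braces is strictly concave, increases near $0$ and tends to $-\infty$. Differentiation shows that its maximizer is the unique $c>0$ with

$$\ell=\frac{1-a}{z_{B+1}'(c)-a},\tag{5}$$

and that, at this $c$,

$$\psi(a,B,\ell)=(1-\ell)\left[a+\frac{4a^2}{1-a}\left(c-\frac{z_B(c)}{2z_B'(c)}\right)\right].$$

The next proposition identifies $\psi$ as the least mean odds that achieve loss $\ell$. Part (i) allows the queue to exceed $B$ occasionally, which will be needed for deadlines.

**Proposition 1.** *Let $B\ge1$ and $\ell\in(0,1)$.*

*(i) If a controlled queue satisfies $\langle L\rangle+2\langle\mathbf 1_{Q>B}\rangle\le a\ell$, then $\langle X\rangle\ge\psi(a,B,\ell)$.*

*(ii) Let $c$ solve (5). The queue with buffer size $B$ that uses $X=x_Q(c)$, and discards only on overflow, has stationary loss probability $\ell$ and stationary mean odds $\psi(a,B,\ell)$.*

*Proof.* Fix any $c>0$. By (3), $a(1+2x_q)=g+(1-a)x_{q-1}^2$. Hence the increasing sequence $b_q\triangleq(g+x_{q-1}^2)/a$, $q\ge1$, satisfies

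$$b_q=1+2x_q+x_{q-1}^2,\qquad(1-a)b_q+ab_{q+1}=(1+x_q)^2.$$

Let $h(q)=\sum_{k=1}^{\min(q,B+1)}b_k$. Condition on the past and on $X$, and consider

$$J\triangleq X+\mathbb E\left[h(Q-S+A)-h(Q)\right].$$

If $Q=q$ with $1\le q\le B$, then

$$J=X+ab_{q+1}-\frac X{1+X}\big((1-a)b_q+ab_{q+1}\big)=g+\frac{(X-x_q)^2}{1+X}.$$

If $Q=0$, then $J=g+X$. If $Q>B$, then $J\ge-b_{B+1}\ge g-2b_{B+1}$.

Each discarded packet lowers $h$ by at most $b_{B+1}$. Since $h$ is bounded, averaging over time gives, for any initial state,

$$\langle X\rangle\ge g-b_{B+1}\big(\langle L\rangle+2\langle\mathbf 1_{Q>B}\rangle\big)\ge(1-\ell)g-\ell x_B^2.$$

Maximizing over $c$ proves (i).

The queue in (ii) is a finite irreducible Markov chain, with some stationary loss probability $\ell_0\in(0,1)$. For this queue $J=g$ in every state, and each discard lowers $h$ by exactly $b_{B+1}$. Its mean odds therefore equal $(1-\ell_0)g(c)-\ell_0x_B(c)^2$. By (i), this is at least $\psi(a,B,\ell_0)$. So $c$ is the maximizer in (4) for $\ell_0$, and (5) gives $\ell_0=\ell$. ∎

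### B. Buffer Size and Deadline for a Given Budget

We write the available mean odds as

$$\bar g(\eta)\triangleq g\!\left(\tfrac14+\eta\right)=\frac a{1-a}(1+4a\eta).$$

The value $\eta=0$ gives the class exactly its share $\rho_n$ in (1). The effect of a margin $\eta>0$ is governed by the escape time

$$\tau(u,M)\triangleq\min\{q:z_q(\tfrac14+u)\ge M\}.$$

We need a version of the estimate in [14] with a bounded error.

**Lemma 2.** *For each $u_0\ge1$ there is $K_0$ such that, for $0<u\le u_0$ and $M\ge2$,*

$$\left|\tau(u,M)-\frac\pi{\sqrt u}-\log_2\ln M\right|\le K_0.$$

*Proof.* See Appendix A. ∎

Define

$$\Lambda(\eta,\ell)\triangleq\frac\pi{\sqrt\eta}+\log_2\ln\left(3+\frac{\eta^{3/2}}\ell\right),\qquad\Delta(a,\eta,\ell)\triangleq\frac\pi{a\sqrt\eta}+\log_2\ln\frac1\ell.$$

**Proposition 2.** *For each $C\ge1$ there is $K=K(a,C)$ such that the following hold for $0<\eta\le\frac12$ and $0<\ell\le\min\{\frac12,C\eta^{3/2}\}$.*

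*(i) If $B\ge\Lambda(\eta,\ell)+K$, then $\psi(a,B,\ell)\le\bar g(\eta)$.*

*(ii) If $\psi(a,B,\ell)\le\bar g(\eta)$, then $B\ge\Lambda(\eta,\ell)-K$.*

*Proof.* See Appendix B. ∎

Under a deadline the queue length no longer describes the state, because a policy can use the ages of all stored packets. Nevertheless, a rule based on the oldest packet is nearly optimal. Fix a cap $M\in[2,\infty]$ and let

$$\zeta_0=\frac{1-a}2,\qquad\zeta_{k+1}=\min\left\{\zeta_k^2+\tfrac14+a^2\eta,\;M\right\},\qquad\omega_k=\frac{2\zeta_k}{1-a}-1.\tag{6}$$

The sequence $\omega_k$ is non-decreasing and $\omega_0=0$. Let $H$ be the age of the oldest packet, with $H=0$ for an empty queue. The *age rule* sends the oldest packet with odds $\omega_H$ and discards packets only when they expire.

**Proposition 3.** *There is $K=K(a)$ such that the following hold for $0<\eta\le\frac12$, $0<\ell\le\eta^{3/2}$ and every deadline $d$.*

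*(i) The age rule has stationary mean odds at most $\bar g(\eta)$. Its stationary loss probability is at most $\ell$ if $M=\infty$ and $d\ge\Delta(a,\eta,\ell)+K$, or if $M<\infty$ and*

$$d\ge\frac\pi{a\sqrt\eta}+\log_2\ln M+\frac{\ln(1/\ell)}{\ln(2M)}+K.\tag{7}$$

*(ii) Every controlled queue with deadline $d$, $\langle L\rangle\le a\ell$ and $\langle X\rangle\le\bar g(\eta)$ satisfies*

$$d\ge\Delta(a,\eta,\ell)-K\eta^{-1/4}\sqrt{\ln(1/\eta)}.$$

*Proof.* See Appendix C. ∎

## IV. Multiple-Class Network

In the network a source chooses its power, and its odds then depend on all the other queues through $I(t)$. The first theorem shows that this interaction imposes no restriction on the loss probabilities beyond the budget (2).

**Theorem 1.** *With buffer sizes $B_1,\dots,B_N$, targets $\ell_1,\dots,\ell_N\in(0,1)$ are feasible if and only if*

$$\sum_{n=1}^N\phi_n\lambda_n\,\psi(a_n,B_n,\ell_n)\le1.\tag{8}$$

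*When (8) holds, the targets are met by discarding only on overflow and using the powers*

$$P_n(t)^\delta=\phi_n\,\frac{2a_n}{1-a_n}\,z_{Q_n(t)}(c_n),\tag{9}$$

*where $c_n$ solves (5) for class $n$. This policy gives $\mathbb EL_n(t)\le a_n\ell_n$ in every slot.*

*Proof.* If the targets are met, Proposition 1(i) gives $\langle X_n\rangle\ge\psi(a_n,B_n,\ell_n)$ for each $n$. Together with (2), this gives (8).

Conversely, assume (8) and use (9), that is, $P_n^\delta=\phi_nx_{n,Q_n}$. Let $\widetilde Q_n$ be the queue of Proposition 1(ii) for class $n$, started from its stationary law. Drive $Q_n$ and $\widetilde Q_n$ by the same arrivals and the same independent uniform variables $V_n(t)$. A non-empty queue with odds $X$ succeeds when $V_n(t)\le X/(1+X)$.

We show by induction that $Q_n(t)\le\widetilde Q_n(t)$ almost surely for all $n$. This holds at $t=0$. If it holds at $t$, then, since $x_{n,q}$ increases with $q$,

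$$I(t)=\sum_n\phi_n\lambda_n\,\mathbb Ex_{n,Q_n(t)}\le\sum_n\phi_n\lambda_n\,\psi(a_n,B_n,\ell_n)\le1.$$

Hence $X_n(t)\ge x_{n,Q_n(t)}$. (If $I(t)=0$, both sides vanish.)

If the two queues are equal, this gives $S_n\ge\widetilde S_n$. Otherwise $Q_n\le\widetilde Q_n-1$. In both cases $Q_n-S_n\le\widetilde Q_n-\widetilde S_n$. Adding the common arrival and truncating at $B_n$ preserves the order and gives $L_n(t)\le\widetilde L_n(t)$. Finally, $\mathbb E\widetilde L_n(t)=a_n\ell_n$. ∎

Rule (9) involves neither the densities nor the parameters of the other classes. If each class applies it to its own target, then all targets are met whenever any policy can meet them.

The theorem also shows that adaptive powers cannot move the boundary (1). Since $z_B(\frac14)\le\frac12$, the choice $c=\frac14$ in (4) gives

$$\psi(a,B,\ell)\ge\frac a{1-a}\left(1-\frac\ell{1-a}\right).$$

Thus, if $\rho>1$, the losses cannot all tend to zero, however large the buffers are.

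To describe large buffers when $\rho<1$, let

$$G(c)=\lim_{q\to\infty}2^{1-q}\ln\max\{1,|z_q(c)|\}.$$

We use the following facts, due to Douady and Hubbard (see [15, Ch. VIII]). The limit exists and is continuous on $\mathbb C$. It vanishes exactly on the Mandelbrot set, which meets the real line in $[-2,\frac14]$. It is harmonic outside that set, and it equals $\ln|c|+o(1)$ at infinity.

On $(\frac14,\infty)$, the function $G$ is therefore real analytic and non-constant. It is also non-decreasing, because each $z_q$ is. Hence it is an increasing homeomorphism from $(\frac14,\infty)$ onto $(0,\infty)$, and we write $G^{-1}$ for its inverse.

**Theorem 2.** *Let all classes have buffer size $B$, and let $\gamma_1,\dots,\gamma_N>0$. There are policies, one for each $B$, whose loss probabilities $\ell_n(B)$ satisfy*

$$\liminf_{B\to\infty}2^{-B}\ln\frac1{\ell_n(B)}\ge\gamma_n\quad\text{for all }n$$

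*if and only if*

$$\sum_{n=1}^N4a_n\rho_n\left(G^{-1}(\gamma_n)-\tfrac14\right)\le1-\rho.\tag{10}$$

*Proof.* Fix $\gamma>0$ and put $\ell=\exp(-\gamma2^B)$. We first show that

$$\psi(a,B,\ell)\to g(G^{-1}(\gamma))\quad\text{as }B\to\infty.\tag{11}$$

Take $\frac14<c_-<G^{-1}(\gamma)<c_+$. For $c>\frac14$ we have $2^{-B}\ln x_B(c)^2\to G(c)$. Hence $\ell x_B(c_-)^2\to0$, and (4) gives $\liminf\psi\ge g(c_-)$.

Likewise $\ell x_B(c_+)^2\to\infty$. The ratio $x_B(c)^2/g(c)$ increases with $c$, so for large $B$ the objective in (4) is negative on $[c_+,\infty)$. On $(0,c_+]$ it is at most $g(c_+)$. Letting $c_\pm\to G^{-1}(\gamma)$ proves (11).

Condition (10) is the same as $\sum_n\phi_n\lambda_ng_n(G^{-1}(\gamma_n))\le1$. For $\varepsilon\in(0,1)$, consider the targets $\exp(-(1-\varepsilon)\gamma_n2^B)$.

If the policies exist, these targets are feasible for large $B$. Then (8), (11) and $\varepsilon\to0$ give (10). If (10) holds, then (11) and the strict monotonicity of $G^{-1}$ show that these targets satisfy (8) for all large $B$. Letting $\varepsilon$ tend to zero slowly with $B$ gives the required policies. ∎

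For the last result, we divide the spare part of the channel by choosing margins $\eta_n$ with

$$\sum_n4a_n\rho_n\eta_n=1-\rho,\qquad\text{equivalently}\qquad\sum_n\phi_n\lambda_n\bar g_n(\eta_n)=1.\tag{12}$$

**Theorem 3.** *There is a constant $K$, depending only on $a_1,\dots,a_N$, with the following property. Let $\eta_n\in(0,\frac12]$ satisfy (12), and let $0<\ell_n\le\eta_n^{3/2}$.*

*(a) Under buffer constraints, the targets are feasible if $B_n\ge\Lambda(\eta_n,\ell_n)+K$ for all $n$. They are infeasible if $B_n<\Lambda(\eta_n,\ell_n)-K$ for all $n$.*

*(b) Under deadlines, the targets are feasible if $d_n\ge\Delta(a_n,\eta_n,\ell_n)+K$ for all $n$. They are infeasible if*

$$d_n<\Delta(a_n,\eta_n,\ell_n)-K\eta_n^{-1/4}\sqrt{\ln(1/\eta_n)}\quad\text{for all }n.$$

*Proof.* Part (a) follows from Theorem 1, Proposition 2 with $C=1$, and (12).

For (b), note that by (2) and (12) every policy has a class with $\langle X_n\rangle\le\bar g_n(\eta_n)$. Proposition 3(ii), applied to that class, proves infeasibility.

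For feasibility, let each source send its oldest packet with power $P_n^\delta=\phi_n\omega_{n,H_n}$, with $M=\infty$, and discard only on expiry. Couple its queue to a stationary queue operated by the age rule, using common arrivals and uniform variables as in Theorem 1. We claim that every packet in the real queue is also in the stationary one. This holds at $t=0$.

If it holds at $t$ for all classes, then $H_n\le\widetilde H_n$. Proposition 3(i) and (12) give $I(t)\le1$, so $X_n\ge\omega_{n,H_n}$. Only the oldest packet can leave the stationary queue in this slot. If that packet is also in the real queue, it is the oldest there too, and it is sent with odds at least as large. So whenever it leaves the stationary queue, by delivery or expiry, it also leaves the real one. This proves the claim.

The same comparison shows that a packet lost by the real queue is also lost by the stationary one. Proposition 3(i) now gives the targets. ∎

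## V. Interpretation and Application of the Results

### A. Dimensioning a Heavily Loaded Network

**Corollary 1.** *Fix $a_1,\dots,a_N$. Let $B^*$ and $d^*$ be the least common buffer size and the least common deadline for which a common target $\ell$ is feasible. For $\rho<1$ sufficiently close to 1 and all $0<\ell\le(1-\rho)^2$,*

$$B^*=2\pi\sqrt{\frac{\sum_n\rho_na_n}{1-\rho}}+\log_2\ln\frac1\ell+O(1),$$

$$d^*=2\pi\sqrt{\frac{\sum_n\rho_n/a_n}{1-\rho}}+\log_2\ln\frac1\ell+O\!\left((1-\rho)^{-1/4}\sqrt{\ln\tfrac1{1-\rho}}\right).$$

*The threshold on $\rho$ and the implied constants depend only on the arrival rates.*

*Proof.* Apply Theorem 3 with

$$\eta_n=\frac{1-\rho}{4\sum_k\rho_ka_k}\ \text{ for buffers},\qquad\eta_n=\frac{1-\rho}{4a_n^2\sum_k\rho_k/a_k}\ \text{ for deadlines}.$$

Both choices satisfy (12), and both are of order $1-\rho$. Thus $\eta_n\le\frac12$ and $\ell\le\eta_n^{3/2}$ when $\rho$ is close to 1. Moreover, $\eta_n^{3/2}/\ell$ lies between a constant multiple of $\ell^{-1/4}$ and $\ell^{-1}$. The second term of $\Lambda$ is therefore $\log_2\ln(1/\ell)+O(1)$. ∎

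Load and reliability are thus paid for separately. In this regime, replacing the target $\ell$ by $\ell^2$ costs a bounded number of buffer places, however close the network is to instability.

### B. Comparison with Constant Power

Consider one class with constant power in steady state, and let $\eta=(1-\rho)/(4a\rho)$. All non-empty sources have the same odds $x$. Lemma 1 and flow balance give

$$\phi\lambda x\,\mathbb P(Q>0)=1,\qquad\frac x{1+x}\,\mathbb P(Q>0)=a(1-\ell).$$

With $r=a/((1-a)x)$, the balance equations of the queue give

$$\ell=\frac{(1-a)r^B}{1+r+\dots+r^{B-1}+(1-a)r^B}.$$

As $\ell\to0$ at fixed load, $r\to1/(1+4\eta)$, so $B\sim\ln(1/\ell)/\ln(1+4\eta)$. Replacing $\ell$ by $\ell^2$ now asymptotically doubles the buffer.

Table II takes $a=0.1$ and $\rho=10/11$, so that $\eta=\frac14$. It uses rule (9) with $c=\frac12$, for which (8) holds because $\psi<g(\frac12)=\bar g(\frac14)$.

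**Table II. Loss probabilities for $a=0.1$ and $\rho=10/11$**

| $B$ | Constant power | Rule (9), at most | Range of nonzero powers ($\alpha=4$) |
|---|---|---|---|
| 6 | $6.0\times10^{-3}$ | $2.2\times10^{-4}$ | 26 dB |
| 7 | $3.2\times10^{-3}$ | $9.8\times10^{-7}$ | 47 dB |
| 8 | $1.7\times10^{-3}$ | $4.1\times10^{-11}$ | 88 dB |

The last column shows that the doubly exponential decay relies on rare transmissions at very high power. The separation between load and reliability does not. With a finite cap $M$ in (6), we have $\omega_k/\omega_1\le4M/a^2$ for all $k$, whatever the load and the target. The coupling in Theorem 3(b) applies unchanged to the capped rule. The network therefore achieves the deadlines (7), which are still additive, with a fixed range of nonzero powers within each class.

## VI. Conclusions

For the high-mobility model of [1], started empty and with arbitrary causal power control, we found the exact loss region for finite buffers and a decentralized rule that attains it. The rule is a quadratic iteration. Its growth rate gives the optimal loss exponents. Its slow passage near $z=1/2$ gives the constant $2\pi$ in the buffer and deadline laws. We have not addressed the convergence of the rule from congested initial states, the exact second-order term for deadlines, or policies that observe the current channel.

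## Appendix A: Proof of Lemma 2

We use an approximate Fatou coordinate, a standard device for orbits near a parabolic point. Implied constants depend only on $u_0$.

Put $y_q=z_q-\frac12$ and $v(y)=y^2+u$. Then $y_0=-\frac12$ and $y_{q+1}=y_q+v(y_q)$. Let $k=\tau(u,2)$, which is finite. We have $y_q\in[-\frac12,\frac32)$ for $q<k$, and $\frac32\le y_k=O(1)$. Define

$$F(y)=\frac1{\sqrt u}\arctan\frac y{\sqrt u}+\frac12\ln v(y).$$

On $[y_0,y_k]$,

$$F'=\frac{1+y}v,\qquad F''=\frac1v-\frac{2y(1+y)}{v^2},\qquad F'''=O(v^{-2}).$$

If $y\ge-\frac12$ and $\xi\in[y,y+v(y)]$, then $v(\xi)\ge v(y)/16$. This is clear when $y\ge0$ or $y^2\le2u$. In the remaining case $v(y)\le\frac32y^2\le\frac34|y|$, so $|\xi|\ge|y|/4$.

Taylor's formula now gives, for $q<k$,

$$F(y_{q+1})-F(y_q)=1+\tfrac12v(y_q)-y_q^2+O(v(y_q))=1+O(y_{q+1}-y_q).$$

The errors telescope, so $F(y_k)-F(y_0)=k+O(1)$. On the other hand, $0\le\frac\pi2-\arctan s\le1/s$ for $s>0$, which gives $F(y_k)-F(y_0)=\pi/\sqrt u+O(1)$. Hence $k=\pi/\sqrt u+O(1)$.

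Finally, let $c=\frac14+u$. For $z\ge2$ we have $z^2\le z^2+c\le(1+c)z^2$, and therefore

$$2^{2^j}\le z_{k+j}\le\big((1+c)z_k\big)^{2^j}\quad\text{for }j\ge0.$$

Since $z_k=O(1)$, it follows that $\tau(u,M)=k+\log_2\ln M+O(1)$. ∎

## Appendix B: Proof of Proposition 2

Put $w=\eta^{3/2}/\ell$. By (4), the inequality $\psi(a,B,\ell)\le\bar g(\eta)$ is equivalent to

$$(1-\ell)u-\frac\ell{4a}-\eta\le\frac\ell{1-a}\,z_B(\tfrac14+u)^2\quad\text{for all }u>-\tfrac14.\tag{13}$$

*(i)* Let $K$ be at least the constant of Lemma 2 for $u_0=1$. Inequality (13) is trivial for $u\le\eta$. For $u>\eta$ it suffices to show that $\ell z_B^2\ge u-\eta$.

Suppose first that $\eta<u\le1$. Set

$$s=\eta^{-1/2}-u^{-1/2},\qquad M=(3+w)^{2^{\pi s}}.$$

Then $\pi/\sqrt u+\log_2\ln M=\Lambda(\eta,\ell)$, so Lemma 2 gives $z_B(\frac14+u)\ge M$. Clearly $M\ge w$. Since $2^\sigma\ge\sigma+\ln2$ for $\sigma\ge0$, we also have $M\ge2e^{\pi s}\ge2(1+s)^3$. Multiplying these two bounds gives

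$$\ell\,z_B(\tfrac14+u)^2\ge2\eta^{3/2}(1+s)^3.\tag{14}$$

Let $r=\sqrt{u/\eta}=1+s\sqrt u\le1+s$. Then

$$u-\eta=\eta^{3/2}\,s\,r(r+1)\le\eta^{3/2}(1+s)^3,$$

which settles this range of $u$.

At $u=1$, (14) reads $\ell z_B(\frac54)^2\ge2$. Since $z_B(c)^2/c$ increases with $c$, we get $\ell z_B(c)^2\ge c$ for all $c\ge\frac54$. This settles $u>1$.

*(ii)* Define $C_1$ by $(1-a)(C_1/2-C/a)=4C+1$, and take $u=\eta+C_1\eta^{3/2}$ in (13). We have $\ell\le\frac12$, $\ell\le C\eta^{3/2}$ and $\eta+\frac1{4a}\le\frac1a$. The left-hand side of (13) is therefore at least $(C_1/2-C/a)\eta^{3/2}$. Since $w\ge1/C$, it follows that

$$z_B(\tfrac14+u)^2\ge(4C+1)w\ge4+w.$$

Lemma 2 with $u_0=1+C_1$ gives

$$B\ge\frac\pi{\sqrt u}+\log_2\ln\sqrt{4+w}-K_0.$$

By convexity, $u^{-1/2}\ge\eta^{-1/2}-C_1/2$. Hence $B\ge\Lambda(\eta,\ell)-\pi C_1/2-1-K_0$. ∎

## Appendix C: Proof of Proposition 3

*(i)* Write $c=\frac14+a^2\eta$. The age rule never inspects the packets behind the oldest one, so $H$ is a Markov chain on $\{0,\dots,d\}$. When a packet of age $i$ leaves, the next state is $\max\{i+1-W,0\}$, where the interarrival time $W\ge1$ is geometric with parameter $a$.

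Let $\mu$ be the stationary law. Put $\nu_0=a\mu_0$, and $\nu_k=\mu_k$ for $k\ge1$. For $0\le k<d$, the only way out of $\{0,\dots,k\}$ is the step from $k$ to $k+1$. Its flow is $f_k=\nu_k/(1+\omega_k)$, and the return flow must be the same.

A departure at age $i>k$ leads into $\{0,\dots,k\}$ with probability $(1-a)^{i-k}$. It leads to $k+1$ with probability $a(1-a)^{i-k-1}$. Such departures therefore contribute $af_k/(1-a)$ to the flow into $k+1$, and

$$\mu_{k+1}=f_k+\frac a{1-a}f_k=\frac{\nu_k}{2\zeta_k}.\tag{15}$$

By (6) and (15), $\mu_{k+1}\zeta_{k+1}\le\frac12\nu_k\zeta_k+c\mu_{k+1}$. Summing over $0\le k<d$ and rearranging gives

$$\sum_{k=1}^d\mu_k\zeta_k\le\nu_0\zeta_0+2c(1-\mu_0).$$

Since $\frac{4c}{1-a}-1=\bar g(\eta)\ge a$, we obtain

$$\sum_{k=1}^d\mu_k\omega_k\le a\mu_0+(1-\mu_0)\,\bar g(\eta)\le\bar g(\eta).$$

The stationary loss probability is $\mu_d/(a(1+\omega_d))\le\mu_d/(2a\zeta_d)$. By induction, $\zeta_k\ge\min\{z_k(c),M\}$.

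If $M=\infty$, the loss probability is at most $\ell$ once $d\ge\tau(a^2\eta,1/(a\ell))$. If $M<\infty$ and $d\ge\tau\triangleq\tau(a^2\eta,M)$, then (15) bounds it by $a^{-1}(2M)^{-(d-\tau+1)}$. Lemma 2 gives both stated conditions.

*(ii)* We show that packets can only rarely enter their last $\log_2\ln(1/\ell)$ slots or so. The queue then behaves as if it had a small buffer, and Proposition 1(i) applies.

For $1\le k\le d+1$, let $E_k(t)$ be the event that a packet arrived in slot $t-k$ and was not delivered before slot $t$, whether or not it was discarded. Put $p_k=\langle\mathbf 1_{E_k}\rangle$. Then $p_1=a$ and $p_{d+1}\le a\ell$. Whichever packet is sent,

$$\mathbb P(E_{k+1}(t+1))\ge\mathbb E\left[\frac{\mathbf 1_{E_k(t)}}{1+X(t)}\right].$$

Let $C_2=1+3a/(1-a)$, so that $1+\langle X\rangle\le C_2$. The Cauchy–Schwarz inequality, applied jointly to the expectation and the time average, gives $p_k^2\le C_2\,p_{k+1}$. Iterating downwards from $k=d$,

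$$p_{d+1-i}\le C_2\,\ell^{\,2^{-i}},\qquad0\le i\le d.\tag{16}$$

Taking $i=d$ gives $d\ge\log_2\ln(1/\ell)-\log_2\ln(C_2/a)$. This proves the claim when $\eta$ is bounded away from zero. We may therefore assume that $\eta$ is small in terms of $a$.

Let $j\ge0$ be the largest integer with $\ell^{2^{-j}}\le\eta^{3/2}$. Then

$$j\ge\log_2\ln(1/\ell)-\log_2\ln(\eta^{-3/2})-1.\tag{17}$$

If $j\ge d$, then (16) gives $a\le C_2\eta^{3/2}$, which is false for small $\eta$. So $m\triangleq d-j\ge1$. By (16), the average probability that the queue holds a packet of age greater than $m$ is at most

$$C_2\sum_{i=1}^j\ell^{\,2^{-i}}\le C_2\sum_{i\ge0}\big(\eta^{3/2}\big)^{2^i}\le2C_2\eta^{3/2}.$$

The stored packets of age at most $m$ all arrived in the last $m$ slots. Put

$$B=\left\lceil am+\sqrt{m\ln(1/\eta)}\right\rceil.$$

By Hoeffding's inequality, more than $B$ packets arrive in $m$ slots with probability at most $\eta^2$. Hence $\langle\mathbf 1_{Q>B}\rangle\le(2C_2+1)\eta^{3/2}$.

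Let $C=1+(4C_2+2)/a$ and $\ell'=C\eta^{3/2}$, which is at most $\frac12$ for small $\eta$. Then $\langle L\rangle+2\langle\mathbf 1_{Q>B}\rangle\le a\ell'$, and Proposition 1(i) gives

$$\psi(a,B,\ell')\le\langle X\rangle\le\bar g(\eta).$$

By Proposition 2(ii), $B\ge\pi/\sqrt\eta-O(1)$, that is,

$$am+\sqrt{m\ln(1/\eta)}\ge\frac\pi{\sqrt\eta}-O(1).$$

Either $m\ge\pi/(a\sqrt\eta)$, or the square root on the left is $O(\eta^{-1/4}\sqrt{\ln(1/\eta)})$. In both cases

$$m\ge\frac\pi{a\sqrt\eta}-O\!\left(\eta^{-1/4}\sqrt{\ln(1/\eta)}\right),$$

with constants depending only on $a$. Adding (17) proves the bound on $d=m+j$. ∎

## References

[1] P. S. Dester, P. Cardieri and J. M. C. Brito, "On the stability of a $N$-class Aloha network," arXiv:1711.07116, 2017.

[2] K. Stamatiou and M. Haenggi, "Random-access Poisson networks: Stability and delay," *IEEE Commun. Lett.*, vol. 14, 2010.

[3] I. Kaj and T. Morozova, "Retransmission performance in a stochastic geometric cellular network model," arXiv:2306.16200, 2023.

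[4] W. Wang, F. Zhang and V. K. N. Lau, "Dynamic power control for delay-aware device-to-device communications," arXiv:1504.01826, 2015.

[5] J. M. George and J. M. Harrison, "Dynamic control of a queue with adjustable service rate," *Oper. Res.*, vol. 49, pp. 720–731, 2001.

[6] B. Ata, "Dynamic power control in a wireless static channel subject to a quality-of-service constraint," *Oper. Res.*, vol. 53, pp. 842–851, 2005.

[7] B. Ata, J. M. Harrison and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, vol. 15, pp. 1145–1160, 2005.

[8] D. N. C. Tse, *Variable-Rate Lossy Compression and Its Effects on Communication Networks*, Ph.D. dissertation, MIT, 1994.

[9] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, pp. 1135–1149, 2002.

[10] H. El Gamal, G. Caire and M. O. Damen, "The MIMO ARQ channel: Diversity–multiplexing–delay tradeoff," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

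[11] E. Dosti, U. L. Wijewardhana, H. Alves and M. Latva-aho, "Ultra reliable communication via optimum power allocation for type-I ARQ in finite block-length," arXiv:1701.08617, 2017.

[12] M. Haenggi and R. K. Ganti, "Interference in large wireless networks," *Found. Trends Netw.*, vol. 3, 2009.

[13] X. Zhang and M. Haenggi, "Random power control in Poisson networks," *IEEE Trans. Commun.*, vol. 60, 2012.

[14] A. Klebanoff, "$\pi$ in the Mandelbrot set," *Fractals*, vol. 9, 2001.

[15] L. Carleson and T. W. Gamelin, *Complex Dynamics*. Springer, 1993.
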